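\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{asmptn}[thrm]{Assumption}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for stochastic gradient\\ with least-squares control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SG-LSCV method of Nobile, Raviola and Schaeffer reduces the variance of stochastic gradient descent by fitting a control variate to stored gradients. Their main theorem gives subexponential or algebraic convergence rates when the approximation space grows with the iterations. We derive both rates from the fact that a least-squares fit is an orthogonal projection, followed by a single induction. The only external tool is the matrix Chernoff inequality. The argument gives slightly better bounds and allows smaller step sizes. We also show that one numerical constant in the original choice of parameters, inherited from the least-squares literature, must be corrected for the theorem to hold.
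\end{abstract}

\section{Introduction}

Let $U$ be a real Hilbert space and $\rho$ a known probability measure. Our subject is the iterative solution of
\begin{equation}\label{eq:problem}
    \min_{u\in U} J(u), \qquad J(u):=\E_{Y\sim\rho}[g(u,Y)],
\end{equation}
when $J$ is strongly convex and each evaluation of $\nabla g$ is costly. Stochastic gradient descent \cite{RM} needs one evaluation per step. However, the variance of $\nabla g(u,Y)$ does not in general vanish at the minimizer $u^*$, and the mean squared error after $k$ steps is only of order $1/k$.

\subsection{Variance reduction by least-squares control variates}

For finite sums, SAGA \cite{SAGA} removes this variance with a table of past gradients. Nobile, Raviola and Schaeffer \cite{NRS} extended the idea to continuous distributions. Their method, SG-LSCV, fits recent gradients by optimal weighted least-squares \cite{CM} in a space $\V_m$ of functions of $y$ and uses the fit as a control variate. Their main result \cite[Theorem 3.10]{NRS} concerns growing spaces. The mean squared error decays exponentially in $k^{1/3}$ if the distance from $\nabla g(u^*,\cdot)$ to $\V_m$ decays exponentially in $m$, and at an explicit algebraic rate if that distance decays algebraically.

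To our knowledge, the proof in \cite{NRS} is the only one available. It compares the gradient estimator with a second one built from an idealized memory at $u^*$. The difference is bounded through the normal equations, and the idealized fit through the error theorem of \cite{CM}. The resulting recursion with memory is then unrolled with the help of a product ansatz, whose verification splits into two cases and involves the incomplete gamma function. Finally, the unrolled sums are evaluated by endpoint asymptotics of exponential integrals.

\subsection{Summary of main contributions}

We give a proof that needs none of these steps.
\begin{enumerate}
    \item We subtract the best approximation of $\nabla g(u^*,\cdot)$ from the stored gradients and use that an orthogonal projection is a contraction. This one inequality controls both the approximation error and the error caused by outdated iterates (Lemma~\ref{lem:rec}).
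    \item We check the desired rate directly in the error recursion. One induction covers both regimes (Lemma~\ref{lem:comp}), and no sum has to be evaluated. The resulting Theorem~\ref{thm:main} has a larger exponent in the subexponential case, a logarithmic factor that is no larger in the algebraic case, and weaker conditions on the step size.
    \item We correct a constant. In \cite{NRS} the dimensions are computed from the Chernoff constant for the \emph{smallest} eigenvalue of a Gram matrix, while the algorithm also discards the fit when the \emph{largest} eigenvalue is too large. With this combination the stated rates can fail (Proposition~\ref{prop:counter}). They hold exactly as stated for the original algorithm once $1-\log 2$ is replaced by $3\log\frac32-1$ in the formulas for the dimensions. They also hold for the original dimensions if the test on the largest eigenvalue is dropped. The same proof gives both versions (Corollary~\ref{cor:NRS}).
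\end{enumerate}

\subsection{Other related approaches}

The closest argument is that of Geiersbach, Pflug and Uihlein \cite[Lemmas 3.5--3.7 and Theorem 3.9]{GPU}, who obtain algebraic rates for a different method, based on a nearest-neighbor control variate. They split a step into mean and variance, bound the variance using the largest error in a window of past iterates, and conclude by induction. Our proof has the same outline. What we add is the short variance bound for least-squares fits and a form of the induction that also covers subexponential rates and growing weights. Comparison arguments of this type go back to Chung \cite{Chung}; see \cite{JLMQ} for general step sizes and \cite[Lemma 3.3]{FJ} for unbounded delays.

The contraction property is a standard device in the least-squares approximation of a single function \cite{CM,HNP,NM}. The discrepancy between the two Chernoff constants is also known: it was the subject of the correction to \cite{CDL}.

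\subsection{Organization of the paper}

Section~\ref{sec:alg} recalls the algorithm and the matrix Chernoff inequality. Section~\ref{sec:conv} contains the convergence proof and the comparison with the original statement. The counterexample is verified in Appendix~\ref{app:counter}; the convergence proof does not depend on it.

\section{The SG-LSCV algorithm}\label{sec:alg}

\subsection{Setting and assumptions}

Let $\rho$ be a Borel probability measure on $\Gamma\subseteq\R^l$, and write $\norm{\cdot}_\rho$ for the norm of $L^2_\rho(\Gamma;U)$. As in \cite{NRS}, the function $g(\cdot,y)$ is continuously differentiable, $\nabla J(u)=\int_\Gamma\nabla g(u,y)\,d\rho(y)$, and the following assumptions are in force throughout.

\begin{asmptn}[Strong convexity]\label{as:cvx}
    $J$ is strongly convex with modulus $\alpha>0$.
\end{asmptn}

\begin{asmptn}[Lipschitz continuity]\label{as:lip}
    Each map $\nabla g(\cdot,y)$ is $\ell(y)$-Lipschitz, and $L^2:=\int_\Gamma\ell^2\,d\rho<\infty$.
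\end{asmptn}

Set $\psi:=\nabla g(u^*,\cdot)$, which we assume to lie in $L^2_\rho(\Gamma;U)$. Since $\nabla J(u^*)=0$, we have for all $u\in U$
\begin{equation}\label{eq:basic}
    \langle\nabla J(u),u-u^*\rangle_U\ge\alpha\norm{u-u^*}_U^2,
    \qquad
    \norm{\nabla J(u)}_U\le\norm{\nabla g(u,\cdot)-\psi}_\rho\le L\norm{u-u^*}_U.
\end{equation}
Let $\V_m\subset L^2_\rho(\Gamma;U)$ be nested spaces of everywhere defined functions with $\dim\V_m=m$, and let
\[
    \varepsilon_m:=\min_{v\in\V_m}\norm{\psi-v}_\rho .
\]

\subsection{Least-squares control variate}

Iteration $k$ uses a step size $\tau_k>0$, a dimension $m_k$, a memory size $s_k\ge1$ and a sampling measure $\mu_k$, all deterministic. The weight $w_k:=d\rho/d\mu_k$ is bounded, and $q_k:=\sup w_k$. Note that $q_k\ge\int w_k\,d\mu_k=1$. We write $\psi_j:=\nabla g(u_j,\cdot)$ for the gradient at the $j$-th iterate.

At iteration $k$ the memory holds points $Y_{j,k}$ and values $z_j=\psi_j(Y_{j,k})$ for $k-s_k\le j<k$, and a fresh point $Y_k=Y_{k,k}$ is drawn from $\mu_k$. If the sampling measure is fixed, stored points never change. Otherwise \cite{NRS} uses a resampling step based on \cite{ABC}: each stored point is independently kept or redrawn so that it has the new law, and the gradient at a redrawn point is evaluated at the same iterate $u_j$.

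Let $\omega_j$ collect all draws and redraws ever made for the index $j$. In both cases:
\begin{equation}\label{eq:sampling}
    \text{the $\omega_j$ are independent, and $Y_{j,k}$ is a function of $\omega_j$ with law $\mu_k$.}
\end{equation}
This is all we use about the sampling. Put $\calF_k:=\sigma(\omega_j:j<k)$. The initial memory occupies finitely many negative indices, and each initial iterate $u_j$, $j\le0$, is square integrable and $\calF_j$-measurable, for instance deterministic.

For data $z=(z_j)$ define the empirical seminorm
\[
    \norm{z}_k^2:=\frac1{s_k}\sum_{j=k-s_k}^{k-1}w_k(Y_{j,k})\norm{z_j}_U^2 .
\]
We apply it to a function through its values at the points $Y_{j,k}$. The Gram matrix $G_k$ is the matrix of the quadratic form $\norm{\cdot}_k^2$ in an $L^2_\rho$-orthonormal basis $\phi_1,\dots,\phi_{m_k}$ of $\V_{m_k}$. The fit is accepted on an event $A_k$, for which we allow two choices:
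\[
    A_k=\{\norm{G_k-I}_2\le\tfrac12\}\quad\text{(two-sided test)},
    \qquad
    A_k=\{\lambda_{\min}(G_k)\ge\tfrac12\}\quad\text{(one-sided test)}.
\]
The first is the one used in \cite{NRS}. With either test,
\begin{equation}\label{eq:stable}
    \norm{v}_\rho^2\le2\norm{v}_k^2\qquad\text{for all }v\in\V_{m_k},\text{ on }A_k .
\end{equation}
On $A_k$, the control variate $v_k$ is the minimizer of $\norm{z-v}_k$ over $v\in\V_{m_k}$. Outside $A_k$ we set $v_k:=0$. (If $m_k=0$, the test is vacuous and $v_k=0$.) The update is
\begin{equation}\label{eq:update}
    u_{k+1}=u_k-\tau_k\widehat{\nabla J}_k,
    \qquad
    \widehat{\nabla J}_k:=w_k(Y_k)\,(\psi_k-v_k)(Y_k)+\int_\Gamma v_k\,d\rho .
\end{equation}
By induction, $u_k$ and $v_k$ are $\calF_k$-measurable.

\subsection{Probability of rejecting the fit}

Let $\pi_k:=1-\bbP(A_k)$, and define
\[
    c_-:=\frac{1-\log2}{2}=0.1534\ldots,
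    \qquad
    c_+:=\frac{3\log\frac32-1}{2}=0.1081\ldots
\]

\begin{thrm}[Matrix Chernoff inequality, {\cite[Theorem 1.1]{Tropp}} with $\delta=\frac12$]\label{thm:chernoff}
    Let $G$ be a finite sum of independent positive semidefinite $m\times m$ random matrices, each of spectral norm at most $b$, and let $\E G=I$. Then
    \[
        \bbP(\lambda_{\min}(G)\le\tfrac12)\le m\,e^{-c_-/b},
        \qquad
        \bbP(\lambda_{\max}(G)\ge\tfrac32)\le m\,e^{-c_+/b}.
    \]
\end{thrm}

We call $\mu_k$ \emph{quasi-optimal} with constant $C_\mu\ge1$ if $w_k\sum_{i=1}^{m_k}\norm{\phi_i}_U^2\le C_\mu m_k$ almost everywhere. This is the upper inequality in \cite[Eq.~(9)]{NRS}; the lower one is not needed. By \eqref{eq:sampling}, $G_k$ has mean $I$ and is a sum of $s_k$ independent positive semidefinite matrices. Quasi-optimality bounds the trace of each by $C_\mu m_k/s_k$. Hence, for $m_k\ge1$,
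\begin{equation}\label{eq:tail}
    \pi_k\le2m_k\exp\Bigl(-\frac{c\,s_k}{C_\mu m_k}\Bigr),
\end{equation}
with $c=c_+$ for the two-sided test and $c=c_-$ for the one-sided test.

\section{Convergence analysis}\label{sec:conv}

We use the notation
\[
    e_k:=\E\norm{u_k-u^*}_U^2,
    \qquad
    M_k:=\max_{k-s_k\le j\le k}e_j,
    \qquad
    D_k:=12\,\varepsilon_{m_k}^2+2\norm{\psi}_\rho^2\,\pi_k .
\]

\subsection{Error recursion}

\begin{lmm}\label{lem:rec}
    For all $k\ge0$,
    \begin{equation}\label{eq:rec}
        e_{k+1}\le(1-2\alpha\tau_k)\,e_k+q_k\tau_k^2\,(13L^2M_k+D_k).
    \end{equation}
    In particular, every $e_k$ is finite.
\end{lmm}

\begin{proof}
    Given $\calF_k$, the estimator $\widehat{\nabla J}_k$ has mean $\nabla J(u_k)$ and variance at most
    \[
        \int_\Gamma w_k^2\norm{\psi_k-v_k}_U^2\,d\mu_k\le q_k\norm{\psi_k-v_k}_\rho^2 .
    \]
    Splitting $u_{k+1}-u^*$ into its conditional mean and fluctuation, and using \eqref{eq:basic}, we get
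    \begin{equation}\label{eq:step}
        \begin{split}
            e_{k+1}
            &=\E\norm{u_k-u^*-\tau_k\nabla J(u_k)}_U^2+\tau_k^2\,\E\norm{\widehat{\nabla J}_k-\nabla J(u_k)}_U^2\\
            &\le(1-2\alpha\tau_k+L^2\tau_k^2)\,e_k+q_k\tau_k^2\,\E\norm{\psi_k-v_k}_\rho^2 .
        \end{split}
    \end{equation}

    Let $p$ be the $L^2_\rho$-orthogonal projection of $\psi$ onto $\V_{m_k}$. By \eqref{eq:basic},
    \[
        \E\norm{\psi_j-p}_\rho^2\le R:=2L^2M_k+2\varepsilon_{m_k}^2,\qquad k-s_k\le j\le k .
    \]
    On $A_k$, the function $v_k-p$ is the orthogonal projection of $z-p$ onto $\V_{m_k}$ with respect to $\norm{\cdot}_k$, so $\norm{v_k-p}_k\le\norm{z-p}_k$. Outside $A_k$ we have $\norm{v_k-p}_\rho=\norm{p}_\rho\le\norm{\psi}_\rho$. Thus \eqref{eq:stable} gives, for every outcome,
    \[
        \norm{v_k-p}_\rho^2
        \le\frac2{s_k}\sum_{j=k-s_k}^{k-1}w_k(Y_{j,k})\norm{(\psi_j-p)(Y_{j,k})}_U^2+\norm{\psi}_\rho^2\,\mathbf 1_{A_k^c}.
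    \]
    By \eqref{eq:sampling}, $Y_{j,k}$ has law $\mu_k$ and is independent of $u_j$. The $j$-th term of the sum therefore has expectation $\E\norm{\psi_j-p}_\rho^2\le R$. It follows that
    \[
        \E\norm{\psi_k-v_k}_\rho^2
        \le2\,\E\norm{\psi_k-p}_\rho^2+2\,\E\norm{v_k-p}_\rho^2
        \le6R+2\norm{\psi}_\rho^2\,\pi_k=12L^2M_k+D_k .
    \]
    Insert this into \eqref{eq:step} and use $e_k\le q_kM_k$.
\end{proof}

\subsection{Convergence with a fixed approximation space}

The recursion immediately gives exponential convergence up to an error floor. The next statement is a counterpart of \cite[Theorem 3.7]{NRS}, with a wider range of step sizes and different explicit constants. It is not used later.

\begin{crllr}
    Let $\tau_k=\tau$, $s_k=s$, $m_k$ and $\mu_k$ be constant, and write $q=q_k$ and $D=D_k$. If $\tau<2\alpha/(13qL^2)$, then there is $x\in(0,1)$ with $1-2\alpha\tau+13qL^2\tau^2x^{-s}\le x$, and for every such $x$
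    \[
        e_k\le x^kM_0+F,\qquad F:=\frac{q\tau D}{2\alpha-13qL^2\tau}.
    \]
\end{crllr}

\begin{proof}
    Any $x<1$ close enough to $1$ is admissible, and $1-2\alpha\tau>0$ because $\alpha\le L$. The bound is clear for $-s\le k\le0$. If it holds up to $k$, then $M_k\le x^{k-s}M_0+F$, and \eqref{eq:rec} gives $e_{k+1}\le x^{k+1}M_0+F$.
\end{proof}

\subsection{Convergence with variable approximation spaces}

From now on we use the schedules of \cite{NRS},
\begin{equation}\label{eq:schedule}
    \tau_k=\tau(k+1)^{t-1},\qquad s_k=\lceil s(k+1)^{1-t}\rceil,
\end{equation}
where $\tau,s>0$, $t\in[0,1)$, and $s<1$ if $t=0$. The step sizes within one memory window have a bounded sum. A sequence that decays by a factor $1-\calO(\tau_k)$ per step thus loses only a bounded factor across the window, and this makes the term $M_k$ in \eqref{eq:rec} negligible.

\begin{lmm}\label{lem:comp}
    Assume \eqref{eq:schedule} and $q_k\tau_k\to0$. Let $(B_k)_{k\ge0}$ be positive, and suppose that there are $\lambda\in(0,2\alpha)$ and $K>0$ such that, for all large $k$,
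    \begin{equation}\label{eq:barrier}
        B_{k+1}\ge e^{-\lambda\tau_k}B_k,\qquad q_k\tau_kD_k\le KB_k .
    \end{equation}
    Then $e_k=\calO(B_k)$.
\end{lmm}

\begin{proof}
    Since $(k-s_k)/k$ has a positive limit, there is $T$ with $s_k\tau_{k-s_k}\le T$ for large $k$. Iterating the first inequality in \eqref{eq:barrier} then gives, for large $k$,
    \[
        B_j\le e^{\lambda T}B_k,\qquad 0\le k-s_k\le j\le k .
    \]
    Put $\gamma:=\alpha-\lambda/2>0$. Fix $\bar k$ such that for $k\ge\bar k$ this bound and \eqref{eq:barrier} hold, $2\alpha\tau_k\le1$, and $13L^2e^{\lambda T}q_k\tau_k\le\gamma$. Choose $H\ge K/\gamma$ with $e_j\le HB_j$ for $0\le j\le\bar k$. If $k\ge\bar k$ and $e_j\le HB_j$ for $0\le j\le k$, then $M_k\le e^{\lambda T}HB_k$, and \eqref{eq:rec} yields
    \[
        e_{k+1}\le(1-2\alpha\tau_k+\gamma\tau_k+\gamma\tau_k)\,HB_k=(1-\lambda\tau_k)\,HB_k\le HB_{k+1}.\qedhere
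    \]
\end{proof}

\begin{thrm}\label{thm:main}
    Let Assumptions~\ref{as:cvx} and~\ref{as:lip} hold, and let $\tau_k,s_k$ be given by \eqref{eq:schedule}. Suppose that, for large $k$, the measure $\mu_k$ is quasi-optimal with a constant $C_\mu$ independent of $k$, and $q_k\le q\,m_k^\xi$ with $q>0$ and $\xi\in[0,1]$. Let $c>0$ satisfy \eqref{eq:tail}; one can always take $c=c_+$ for the two-sided test and $c=c_-$ for the one-sided test.
    \begin{enumerate}
        \item \textup{(Exponential projection error decay)} Suppose $\varepsilon_m=\calO(e^{-\eta m})$ with $\eta>0$, and set $\beta:=\sqrt{2c\eta s/C_\mu}$. Take $t=\frac13$, $\tau>\beta/(6\alpha)$ and, for large $k$,
              \begin{equation}\label{eq:m-exp}
                  m_k=\left\lfloor\sqrt{\frac{c\,s_k}{2\eta C_\mu}}\right\rfloor .
              \end{equation}
              Then $e_k=\calO\bigl(e^{-\beta(k+1)^{1/3}}\bigr)$.
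        \item \textup{(Algebraic projection error decay)} Suppose $\varepsilon_m=\calO(m^{-\eta})$ with $\eta>0$. Take $t=0$, $\tau>(2\eta+1-\xi)/(2\alpha)$ and, for large $k$,
              \begin{equation}\label{eq:m-alg}
                  m_k=\left\lfloor\frac{c}{(1+2\eta)C_\mu}\,\frac{s_k}{\log s_k}\right\rfloor .
              \end{equation}
              Then $e_k=\calO\bigl((\log(k+1))^{2\eta-\xi}\,(k+1)^{-2\eta-1+\xi}\bigr)$.
    \end{enumerate}
\end{thrm}

\begin{proof}
    Write $n=k+1$. We apply Lemma~\ref{lem:comp} with $B_k$ equal to the asserted rate for $k\ge1$, and $B_0=1$.

    \emph{Exponential decay.} Here $m_k$ and $q_k$ are $\calO(n^{1/3})$, so $q_k\tau_k\to0$ and $q_k\tau_km_k=\calO(1)$. By \eqref{eq:m-exp}, both $2\eta(m_k+1)$ and $cs_k/(C_\mu m_k)$ are at least $\sqrt{2c\eta s_k/C_\mu}\ge\beta n^{1/3}$. With \eqref{eq:tail} this gives $D_k=\calO(m_kB_k)$, hence $q_k\tau_kD_k=\calO(B_k)$. Finally, $\log(B_k/B_{k+1})\le\frac\beta3n^{-2/3}=\lambda\tau_k$ with $\lambda:=\beta/(3\tau)<2\alpha$.

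    \emph{Algebraic decay.} Here $m_k\asymp n/\log n$, so $q_k\tau_k=\calO(1/\log n)$. By \eqref{eq:tail} and \eqref{eq:m-alg}, $\pi_k\le2m_ks_k^{-1-2\eta}=\calO(m_k^{-2\eta})$. Hence $q_k\tau_kD_k=\calO(n^{-1}m_k^{\xi-2\eta})=\calO(B_k)$. Finally, $\log(B_k/B_{k+1})\sim(2\eta+1-\xi)/n$, so any $\lambda$ strictly between $(2\eta+1-\xi)/\tau$ and $2\alpha$ is admissible.
\end{proof}

\subsection{Comparison with the original statement}

Let $\hat\eta:=2^{-1/3}\sqrt{\eta(1-\log2)s/C_\mu}$. In the two cases above, the step size conditions and conclusions of \cite[Theorem 3.10]{NRS} are, respectively,
\begin{align}
    \tau&>\frac{\sqrt{\eta(1-\log2)s}}{2^{1/3}\,3\alpha}
    &&\Longrightarrow&
    e_k&=\calO\bigl((k+1)^{\xi/3}e^{-\hat\eta(k+1)^{1/3}}\bigr),\label{eq:NRS1}\\
    \tau&>\frac{2\eta+1-\xi}{\alpha}
    &&\Longrightarrow&
    e_k&=\calO\bigl((\log(k+1))^{2\eta+\xi}\,(k+1)^{-2\eta-1+\xi}\bigr).\label{eq:NRS2}
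\end{align}
Set $\theta:=c_+/c_-=0.705\ldots$

\begin{crllr}\label{cor:NRS}
    In the setting of Theorem~\ref{thm:main}, the implications \eqref{eq:NRS1} and \eqref{eq:NRS2} hold for every $c\in[c_+,c_-]$ that satisfies \eqref{eq:tail}. In particular, they hold for the two-sided test with $c=c_+$, and for the one-sided test with $c=c_-$.
\end{crllr}

\begin{proof}
    We have $\beta=2^{1/3}\sqrt{c/c_-}\,\hat\eta$ and $2^{1/3}\sqrt\theta>1.05$, so $\hat\eta<\beta<2\hat\eta$. The condition in \eqref{eq:NRS1} reads $3\alpha\tau>\sqrt{C_\mu}\,\hat\eta$, which implies $6\alpha\tau>\beta$. Thus the first case of Theorem~\ref{thm:main} gives \eqref{eq:NRS1}. The second case gives \eqref{eq:NRS2} because $\xi\ge0$.
\end{proof}

The statement printed in \cite{NRS} combines the two-sided test with the dimensions \eqref{eq:m-exp} and \eqref{eq:m-alg} for $c=c_-$. It relies on \cite{CM}, where \eqref{eq:tail} is asserted for the two-sided test with $c=c_-$ (Eq.~(22) of the arXiv version). Whenever that tail bound is true, Corollary~\ref{cor:NRS} gives the printed statement verbatim. In general it is not true, and a correction cannot be avoided.

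\begin{prpstn}\label{prop:counter}
    With the two-sided test and the dimensions \eqref{eq:m-exp}, \eqref{eq:m-alg} for $c=c_-$, each of \eqref{eq:NRS1} and \eqref{eq:NRS2} can fail, even for $U=\R$, quadratic $g$, optimal sampling measures, and spaces $\V_m$ with dense union.
\end{prpstn}

\begin{proof}
    See Appendix~\ref{app:counter}.
\end{proof}

\begin{rmrk}\label{rem:literal}
    Our proof still gives rates for this uncorrected combination. The exponents in the two bounds on $\pi_k$ are multiplied by $\theta$, so Lemma~\ref{lem:comp} applies with $B_k=\exp(-2^{1/3}\theta\hat\eta\,(k+1)^{1/3})$ and $B_k=(k+1)^{\xi-\theta(1+2\eta)}$, respectively. Appendix~\ref{app:counter} shows that the factor $2^{1/3}\theta=0.888\ldots$ in the first rate cannot be increased.
\end{rmrk}

\section{Conclusions}

The convergence rates of SG-LSCV follow from three facts: an accepted fit is a stable projection of the data, each stored point is independent of the iterate at which its gradient was evaluated, and the step sizes within a memory window have a bounded sum. The approximation spaces enter the recursion only through $\varepsilon_{m_k}$, $\pi_k$ and $q_k$, so other decay laws for the projection error can be treated by checking the two inequalities \eqref{eq:barrier}. The largest eigenvalue of the Gram matrix plays no role in the analysis, and the algorithm need not test it.

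\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $U=\R$, let $\rho$ be the Lebesgue measure on $\Gamma=[0,1)$, and let $\V_m$ be the span of the first $m$ Haar functions. These spaces are nested and have dense union. The space $\V_m$ consists of the step functions on a partition into $m$ dyadic intervals, each of length at most $2/m$. We sample from the optimal measure $m^{-1}\sum_{i\le m}\phi_i^2\,d\rho$, which gives mass $1/m$ to each interval. Thus $C_\mu=1$ and $q_k\le2$, and we may take $\xi=0$. Put
\[
    g(u,y):=\tfrac12u^2+u\,h(y),\qquad h:=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)} .
\]
Then $\alpha=L=1$, $u^*=0$ and $\psi=h\in\V_2$, so both decay hypotheses hold for every $\eta>0$.

In both regimes $m_k\to\infty$ and eventually $m_{k+1}-m_k\le1$. Hence $m_k$ is a power of two for infinitely many $k$, and we restrict attention to these $k$. For them $\mu_k=\rho$. Outside $A_k$ we have $\widehat{\nabla J}_k=u_k+h(Y_k)$, which has conditional variance $1$. The identity in \eqref{eq:step} therefore gives
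\[
    e_{k+1}\ge\tau_k^2\,\pi_k .
\]

Let $\nu:=s_k/m_k$, which tends to infinity, and let $N$ be the number of stored points in $[0,1/m_k)$. Then $N$ is binomial with parameters $s_k$ and $1/m_k$. In the basis of normalized indicator functions, $G_k$ is diagonal with first entry $N/\nu$. The two-sided test thus rejects the fit if $N=i:=\lfloor3\nu/2\rfloor+1$, and
\[
    \pi_k\ge\bbP(N=i)\ge\frac{\nu^i}{i!}\Bigl(1-\frac{i}{s_k}\Bigr)^{i}\Bigl(1-\frac1{m_k}\Bigr)^{s_k}=e^{-(c_++o(1))\nu}.
\]
Indeed, by Stirling's formula and $m_k\to\infty$, the logarithms of the three factors are $(\frac32-\frac32\log\frac32+o(1))\nu$, $o(\nu)$ and $-(1+o(1))\nu$.

Write $n=k+1$. For \eqref{eq:m-exp} with $c=c_-$ we have $c_+\nu\sim\theta\sqrt{2c_-\eta s}\,n^{1/3}=2^{1/3}\theta\hat\eta\,n^{1/3}$. Hence, for every $\tau>0$,
\[
    e_{k+1}\ge\exp\bigl(-(2^{1/3}\theta+o(1))\,\hat\eta\,n^{1/3}\bigr).
\]
This contradicts \eqref{eq:NRS1}, since $2^{1/3}\theta<0.89$.

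For \eqref{eq:m-alg} with $c=c_-$ and $\eta=4$ we have $c_+\nu\sim9\theta\log n$. Hence $e_{k+1}\ge n^{-2-9\theta-o(1)}$ for every $\tau>0$, and $2+9\theta<8.4$. This contradicts \eqref{eq:NRS2}, which would give $e_{k+1}=\calO((\log n)^8\,n^{-9})$. \qed

\end{document}
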